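# The Converse of Sylvester's Identity and the States of Fraction-Free Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fraction-free elimination passes from step to step a pivot $\delta\ne0$ and a matrix $B$ whose minors of order $j$ are divisible by $\delta^{j-1}$. We ask whether every such pair comes from a matrix over the same ring. For a Noetherian integral domain this holds exactly when the ring is regular, has dimension at most three, and its projective modules with trivial determinant are stably free. It is enough to test $2\times2$ matrices $B$. Over $\mathbb Q[x_1,\dots,x_r]$ with $r\ge4$, no algorithm decides which pairs, of unrestricted size, come from a matrix.

## 1 Introduction

Dodgson [1] and Bareiss [2] showed how to eliminate without leaving the ring of coefficients. Each intermediate result is a minor, and each division is exact by Sylvester's identity. Malaschonok [3] arranged the elimination as a recursion. For systems over an integral domain with nonzero corner minors, he obtained the complexity of matrix multiplication. For the determinant this complexity is now known even without divisions [4].

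The recursive form suggests another question. A recursive call does not see the original matrix. It receives the last pivot and a block of bordered minors, and the exactness of its divisions follows from divisibility conditions on these data. Are these conditions all that the earlier steps leave behind? In other words, does Sylvester's identity have a converse?

Two related problems have been studied. Lissner, Towber and Geramita [5–7] asked when a solution of the Plücker relations is the list of *all* maximal minors of a matrix. The matrix fraction problem of multidimensional systems theory is similar [8, 9]. There the size of the matrix is prescribed, and for polynomial rings the positive results stop at two variables. In our problem the number of eliminated rows is free.

The closest work is in realization theory. Over $\kappa[z]$, with $\kappa$ a field, the converse amounts to the existence of Rosenbrock's least order system matrices [10]. Rouchaleau and Sontag [11] used reflexive modules to characterize the Noetherian domains over which transfer matrices always have state-space realizations of the same dimension as over the fraction field. Among polynomial rings over a field, these are the rings in at most two variables. Together with Lemma 7 below, their theorem gives the converse for three variables over an infinite field, and its failure for four. We do not claim that boundary as new.

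We settle the question for all Noetherian domains, where no distinguished variable is available, and we show that the $2\times2$ case decides it. We then show that beyond the boundary the divisibility conditions cannot be replaced by any effective test. The same follows for the realization problem of [11]. To our knowledge these results are new.

## 2 States of the Recursive Algorithm

Let $R$ be an integral domain with fraction field $K$. Let $k,n,m\ge1$ and

$$A=\begin{pmatrix}P&Q\\ S&W\end{pmatrix}\in R^{(k+n)\times(k+m)},\qquad P\in R^{k\times k},\qquad \delta=\det P\ne0 .$$

The minors obtained by bordering $P$ with one row and one column form the $n\times m$ matrix

$$B=\delta\,(W-SP^{-1}Q).\tag{1}$$

The pair $(\delta,B)$ is the input of one recursive step of [3].

We call any pair $(\delta,B)$ with $0\ne\delta\in R$ and $B\in R^{n\times m}$ a *state*, and we write $T=B/\delta$. A matrix $A$ over $R$ satisfying $\det P=\delta$ and (1) is a *realization* of the state, of *depth* $k$. A state that has a realization is *reachable*.

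Multiplying the first row of $A$ by $g\neq0$ replaces the state by $(g\delta,gB)$. So unit factors do not affect reachability. After reordering the first $k$ rows and correcting the sign, we may also assume that all corner minors of $P$ are nonzero, as the algorithm requires.

By Sylvester's identity, a minor of $A$ that contains $P$ equals $\delta$ times the corresponding minor of $T$. We call a state *admissible* if $\delta$ times every minor of $T$ lies in $R$. Equivalently, $\delta^{j-1}$ divides every minor of $B$ of order $j$. Reachable states are admissible.

Every quotient formed in the recursive step is $\pm\delta$ times a minor of $T$. Hence, as long as the pivots are nonzero, all divisions are exact on any admissible state, whether or not it is reachable.

An admissible $2\times2$ state is just an identity

$$b_{11}b_{22}-b_{12}b_{21}=\delta e$$

in $R$ with $\delta\neq0$. A realization is a square matrix of determinant $e$ for which this is the Desnanot–Jacobi identity used by Dodgson.

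**Theorem 1.** *For a Noetherian integral domain $R$ the following are equivalent.*

(a) *Every admissible state over $R$ is reachable.*

(b) *Every admissible $2\times2$ state over $R$ is reachable.*

(c) *$R$ is regular, $\dim R\le3$, and every finitely generated projective $R$-module whose top exterior power is free is stably free.*

Thus the converse holds for Dedekind domains, and by the Quillen–Suslin theorem for $\kappa[x,y,z]$ and $\mathbb Z[x,y]$. It fails for $\mathbb Z[x,y,z]$ and for every non-maximal order in a number field.

**Theorem 2.** *Let $\kappa$ be a field. To each finite system of polynomial equations with coefficients in $\kappa[t]$ one can associate an admissible state over $\kappa[s,t,x,y]$ that is reachable if and only if the system has a solution in the local ring $\kappa[t]_{(t)}$.*

*For $\kappa=\mathbb Q$ the construction is effective. For each $r\ge4$, no algorithm decides whether an admissible state over $\mathbb Q[x_1,\dots,x_r]$, of arbitrary size $n\times m$, is reachable.*

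**Corollary 3.** *Let $R_0=\mathbb Q[x_1,x_2,x_3]$. Consider strictly proper matrices of rational functions in $z$, with numerators in $R_0[z]$ and monic denominators in $R_0[z]$. No algorithm decides whether such a matrix can be written as $S(zI-H)^{-1}Q$, with $S,H,Q$ over $R_0$ and with the order of $H$ equal to the McMillan degree over the fraction field of $R_0$.*

## 3 The Proof of the Converse Theorem

From now on $R$ is Noetherian. We use standard facts on grade, depth and projective dimension ($\operatorname{pd}$), for which see [12]. The unit ideal has infinite grade. The implication (a) ⇒ (b) is trivial. We prove (c) ⇒ (a) in 3.2 and (b) ⇒ (c) in 3.3–3.5.

### 3.1 The modules of a state

For an admissible state put

$$E=R^n+TR^m\subset K^n .$$

Let $J\subset R$ be the ideal generated by $\delta$ times the minors of $T$, including the empty minor $1$.

**Lemma 1.** *Let $P$ be a square matrix over $R$ with determinant $\delta$. The state has a realization with upper left block $P$ if and only if the map $R^m\to(K/R)^n$ given by $T$ factors through $\operatorname{coker}P$.*

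*Proof.* A map $R^m\to\operatorname{coker}P$ is given by a matrix $Q$ over $R$. A map $\operatorname{coker}P\to(K/R)^n$ is given by a matrix $L$ over $K$ such that $LP$ has entries in $R$. That is, $L=-SP^{-1}$ with $S$ over $R$. The composite is the given map exactly when $W=T-LQ$ has entries in $R$, and this is (1). ∎

For a realization $A$ define

$$M_A=\operatorname{coker}\begin{pmatrix}P\\ S\end{pmatrix},\qquad \varphi:M_A\to K^n,$$

where $\varphi$ is induced by the matrix $(-SP^{-1}\ \ I_n)$. Then $\operatorname{pd}M_A\le1$.

The last $n$ unit vectors and the columns of $\binom QW$ give $n+m$ marked elements of $M_A$. The map $\varphi$ sends them to the columns of $(I_n\ \,T)$, so $\varphi(M_A)\supset E$. The quotient of $M_A$ by the first $n$ marked elements is $\operatorname{coker}P$.

**Lemma 2.**

(i) *If $\mathfrak p\not\supset J$ is a prime, then $\varphi$ maps $(M_A)_{\mathfrak p}$ isomorphically onto $E_{\mathfrak p}$.*

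(ii) *Let $N$ be a finitely generated module with $\operatorname{Hom}(R/J,N)=\operatorname{Ext}^1(R/J,N)=0$. Suppose that $\psi:N\to K^n$ maps $N_{\mathfrak p}$ isomorphically onto $E_{\mathfrak p}$ for every $\mathfrak p\not\supset J$. Then $\psi$ is an isomorphism onto $\widehat E=\bigcap_{\mathfrak p\not\supset J}E_{\mathfrak p}$.*

(iii) *If $\operatorname{grade}J\ge3$, then $M_A\cong\widehat E$ and $\operatorname{coker}P\cong\widehat E/R^n$ for every realization $A$.*

*Proof.* (i) Consider the maximal minors of $\begin{pmatrix}P&0&Q\\ S&I_n&W\end{pmatrix}$ that contain the first $k$ columns. Up to sign they are the generators of $J$, so one of them is a unit of $R_{\mathfrak p}$. The corresponding $n$ marked elements form a basis of $(M_A)_{\mathfrak p}$. Their images are linearly independent elements of $E$. Since $\varphi(M_A)\supset E$, the claim follows.

(ii) The kernel of $\psi$ is killed by a power of $J$, so it is zero. We have $\psi(N)\subset\widehat E$, and each element of $\widehat E/\psi(N)$ is killed by a power of $J$. But $\operatorname{Hom}(R/J,K^n)=0$, so $\operatorname{Hom}(R/J,K^n/\psi(N))$ embeds in $\operatorname{Ext}^1(R/J,N)=0$. Hence $\widehat E=\psi(N)$.

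(iii) Here $\operatorname{Ext}^i(R/J,R)=0$ for $i\le2$. The sequence $0\to R^k\to R^{k+n}\to M_A\to0$ then shows that (ii) applies to $\varphi$. ∎

### 3.2 Construction of a realization

For a prime $\mathfrak p$ of height one in a normal domain, let $v_{\mathfrak p}$ denote the valuation. Let $\ell$ denote length.

**Lemma 3.** *Let $R$ be normal, and suppose that its finitely generated projective modules with free top exterior power are stably free. Let $M\subset K^n$ be a finitely generated module containing $E$ such that*

$$\operatorname{pd}M\le1,\qquad \ell(M_{\mathfrak p}/R^n_{\mathfrak p})=v_{\mathfrak p}(\delta)\quad\text{for all }\mathfrak p\text{ of height one}.$$

*Then the state is reachable.*

*Proof.* The torsion module $Y=M/R^n$ has $\operatorname{pd}Y\le1$. So there is an exact sequence

$$0\to L\to R^k\to Y\to0$$

with $k\ge1$ and $L$ projective of rank $k$. The image of $\Lambda^kL$ in $\Lambda^kR^k=R$ is an invertible ideal. Its valuation at $\mathfrak p$ is $\ell(Y_{\mathfrak p})=v_{\mathfrak p}(\delta)$, so it equals $\delta R$. Hence $L$ is stably free.

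After adding the same free module to $L$ and to $R^k$, we may assume that $L$ is free. Then $Y=\operatorname{coker}P$ for a square matrix $P$, and scaling one column by a unit gives $\det P=\delta$. Since $E/R^n\subset Y\subset(K/R)^n$, Lemma 1 applies. ∎

Now assume (c), and take an admissible state. For $\mathfrak p$ of height one,

$$\ell(E_{\mathfrak p}/R^n_{\mathfrak p})=-\min v_{\mathfrak p}(\text{minors of }T)\le v_{\mathfrak p}(\delta).\tag{2}$$

Enlarge $E_{\mathfrak p}$ to a lattice $F(\mathfrak p)\subset K^n$ over $R_{\mathfrak p}$ with $\ell(F(\mathfrak p)/R^n_{\mathfrak p})=v_{\mathfrak p}(\delta)$. For all but finitely many $\mathfrak p$ this lattice is $R^n_{\mathfrak p}$.

By [13, Ch. VII, §4, no. 3], the intersection $F=\bigcap F(\mathfrak p)$ is a finitely generated reflexive module with $F_{\mathfrak p}=F(\mathfrak p)$. It contains $E$. A reflexive module is a second syzygy, and $R$ has global dimension at most three. So $\operatorname{pd}F\le1$, and Lemma 3 proves (a).

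### 3.3 The difference of two squares

The identity $x^2y^2-z^2w^2=(xy-zw)(xy+zw)$ gives the admissible state

$$\delta=xy-zw,\qquad B=\begin{pmatrix}x^2&w^2\\ z^2&y^2\end{pmatrix}.\tag{3}$$

**Lemma 4.** *Let $I=(x,y,z,w)$ be an ideal of grade at least $3$, with $xy\ne zw$. If the state (3) is reachable, then $R/I$ has a resolution of length at most $3$ by finitely generated free modules.*

*Proof.* The ideals $J$ and $I$ have the same radical. Put

$$Z=\{u\in R^4: xu_1+yu_2+zu_3+wu_4=0\},\qquad \theta=(y,-x,w,-z)\in Z,\qquad N=Z/R\theta .$$

For four independent variables, $N$ is the module of the null correlation bundle [14].

Define $\psi(u)=\delta^{-1}(-wu_2-xu_3,\ zu_1+yu_4)$. Then $\psi(\theta)=0$, and

$$\begin{aligned}
h_{23}&=(0,z,-y,0)\mapsto(1,0),&\qquad h_{14}&=(w,0,0,-x)\mapsto(0,-1),\\
h_{13}&=(z,0,-x,0)\mapsto(x^2,z^2)/\delta,&\qquad h_{24}&=(0,w,0,-y)\mapsto-(w^2,y^2)/\delta .
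\end{aligned}$$

These four images generate $E$.

Let $\mathfrak p\not\supset I$, so that one of $x,y,z,w$ is a unit of $R_{\mathfrak p}$. In these four cases a basis of $Z_{\mathfrak p}$ consists of $\theta$ together with, respectively,

$$\{h_{13},h_{14}\},\qquad\{h_{23},h_{24}\},\qquad\{h_{13},h_{23}\},\qquad\{h_{14},h_{24}\}.$$

So $N_{\mathfrak p}$ is free of rank two and maps onto $E_{\mathfrak p}$. This map is therefore an isomorphism.

From $0\to Z\to R^4\to I\to0$ we get $\operatorname{Hom}(R/J,Z)=\operatorname{Ext}^1(R/J,Z)=0$. From $0\to R\to Z\to N\to0$ and $\operatorname{grade}J\ge3$ we get the same for $N$. By Lemma 2, $N\cong\widehat E\cong M_A$ for any realization $A$.

Thus $Z$ is an extension of $M_A$ by $R$. It has a free resolution $0\to R^k\to R^{k+3}\to Z\to0$, which we splice with $0\to Z\to R^4\to R\to R/I\to0$. ∎

### 3.4 Local rings

Assume (b). This property passes to every localization $R_{\mathfrak p}$. Indeed, given an admissible $2\times2$ state over $R_{\mathfrak p}$, choose $g\notin\mathfrak p$ such that $(g\delta,gB)$ is an admissible state over $R$. Realize it, and divide the first row by $g$.

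So let $(R,\mathfrak m)$ be local and satisfy (b). We show that it is regular of dimension at most three. This is clear if $\mathfrak m$ is principal. Otherwise let $x,y$ be part of a minimal generating set of $\mathfrak m$.

Suppose that $yd\equiv bc\pmod x$. Then the state

$$\delta=x,\qquad B=\begin{pmatrix}y&b\\ c&d\end{pmatrix}$$

is admissible. Take a realization of least depth $k$.

If $k\ge2$, then $P$ has a unit entry, because $\det P\notin\mathfrak m^2$. Eliminating with this entry and rescaling a row would lower the depth. Hence $k=1$, and (1) gives $B\equiv-SQ\pmod x$. So there are $s_1,s_2,q_1,q_2\in R$ with

$$y\equiv s_1q_1,\qquad b\equiv s_1q_2,\qquad c\equiv s_2q_1,\qquad d\equiv s_2q_2\pmod x .$$

Since $y\notin\mathfrak m^2+xR$, one of $s_1,q_1$ is a unit.

- If $s_1$ is a unit, then $c\in(x,y)$ and $d\in(x,b)$.
- If $q_1$ is a unit, then $b\in(x,y)$ and $d\in(x,c)$.

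It follows that $(x,y)$ is a prime ideal. Taking $b=c=0$ shows also that $y$ is not a zero divisor modulo $x$.

If $\mathfrak m=(x,y)$, the ring is regular of dimension two. Otherwise any $z\in\mathfrak m\setminus(x,y)$ gives a regular sequence $x,y,z$. Regular sequences in a local ring can be permuted, so $xy\notin zR$. In particular $xy\ne zw$ for every $w$.

If $\operatorname{depth}R\ge4$, extend the regular sequence by an element $w$. Then $\operatorname{pd}R/(x,y,z,w)=4$, contrary to Lemma 4.

Hence $\operatorname{depth}R=3$. Choose $w$ whose class generates a submodule of $R/(x,y,z)$ isomorphic to $R/\mathfrak m$. If $w$ is a unit, then $\mathfrak m=(x,y,z)$. If not, apply Lemma 4 and the exact sequence

$$0\to R/\mathfrak m\to R/(x,y,z)\to R/(x,y,z,w)\to0 .$$

In both cases $\operatorname{pd}R/\mathfrak m<\infty$. So $R$ is regular, and its dimension is three.

### 3.5 Projective modules

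We now know that a ring $R$ satisfying (b) is regular of dimension at most three. Every finitely generated module therefore has a class in $K_0(R)$, additive on exact sequences. A torsion module with a finite free resolution has class zero. We show that $[R/\mathfrak p]=0$ for every prime $\mathfrak p$ of height at least two.

*Height three.* By prime avoidance, choose $x,y,z\in\mathfrak p$ that generate $\mathfrak pR_{\mathfrak p}$ and generate an ideal of height three in $R$. The ring $R/(x,y,z)$ is Artinian, and $R/\mathfrak p$ is one of its local factors. Choose $w$ equal to $0$ in this factor and to $1$ in the others.

Then $\mathfrak p=(x,y,z,w)$, and $xy\ne zw$ as in 3.4. Lemma 4 gives $[R/\mathfrak p]=0$. Consequently all modules supported in height three have class zero.

*Height two.* Choose $a,b\in\mathfrak p$ that generate $\mathfrak pR_{\mathfrak p}$ and generate an ideal of height two in $R$. Choose $c\in\mathfrak p$ outside the other minimal primes of $(a,b)$. Then $ec=\alpha a+\beta b$ for some $\alpha,\beta\in R$ and $e\notin\mathfrak p$. So the state

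$$\delta=a,\qquad B=\begin{pmatrix}e&b\\ \beta&c\end{pmatrix}$$

is admissible. Take a realization and put $Y=\operatorname{coker}P$. Let $\rho:R/aR\to Y$ send $1$ to the class of the second column of $Q$.

No prime $\mathfrak q$ of height at most two contains $J$. By Lemma 2(i), $Y_{\mathfrak q}\cong E_{\mathfrak q}/R_{\mathfrak q}^2$ for such a prime. This is the module generated by the columns of $B$ over $R_{\mathfrak q}/aR_{\mathfrak q}$, and $\rho(1)$ is the second column. There are three cases.

- If $a\notin\mathfrak q$, the source and the target of $\rho_{\mathfrak q}$ are zero.
- If $a\in\mathfrak q\ne\mathfrak p$, then $b$ or $c$ is a unit. Since $\det B\equiv0 \pmod a$, the second column is a basis, and $\rho_{\mathfrak q}$ is bijective.
- If $\mathfrak q=\mathfrak p$, the first column is a basis and the second is $b/e$ times the first. So $\rho_{\mathfrak p}$ is injective, with cokernel $R_{\mathfrak p}/\mathfrak pR_{\mathfrak p}$.

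Filtering the kernel and cokernel of $\rho$ by quotients of $R$ modulo primes gives

$$[R/\mathfrak p]=[Y]-[R/aR]=0 .$$

Finally let $L$ be projective of rank $k$ with $\Lambda^kL$ free. Embed $L$ in $R^k$. The image of $\Lambda^kL$ is a nonzero principal ideal $fR$. The torsion modules $R^k/L$ and $R/fR$ have equal lengths at all primes of height one. By what we have just shown, their classes are equal. Hence $[L]=[R^k]$, and $L$ is stably free. Theorem 1 is proved.

## 4 Undecidability in Four Variables

We use the following case of a theorem of Moret-Bailly [15], which is proved by Denef's method [16]:

*No algorithm decides whether a finite system of polynomial equations with coefficients in $\mathbb Q[t]$ has a solution in $\mathbb Q[t]_{(t)}$.*

This is his theorem on semilocal rings of divisors, applied to the origin of the affine line.

We shall express solutions of equations as submodules of a fixed module. This idea is familiar from the theory of quiver Grassmannians [17]. The work lies in making reachability select exactly the submodules we want.

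### 4.1 Intermediate modules

**Lemma 5.** *Let $R$ be a polynomial ring over a field. Let $T$ be a matrix over $K$, let $\delta$ be the least common denominator of all its minors, and let $B=\delta T$. Let $F\subset K^n$ be a finitely generated reflexive module containing $E$, with $F_{\mathfrak p}=E_{\mathfrak p}$ for all $\mathfrak p$ of height one. Then $(\delta,B)$ is admissible. It is reachable if and only if there is a module $M$ with $E\subset M\subset F$ and $\operatorname{pd}M\le1$.*

*Proof.* By the choice of $\delta$ the state is admissible, equality holds in (2), and no prime of height one contains $J$. If $M$ exists, Lemma 3 applies.

Conversely, let $A$ be a realization. Since $\operatorname{pd}M_A\le1$, the associated primes of $M_A$ have height at most one. By Lemma 2(i), $M_A$ is torsion-free at these primes, so $\varphi$ is injective. Also $\varphi(M_A)\subset\bigcap_{\operatorname{ht}\mathfrak p=1}F_{\mathfrak p}=F$. Take $M=\varphi(M_A)$. ∎

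### 4.2 The state of a system of equations

Put

$$\mathcal O=\kappa[s,t],\qquad R=\mathcal O[x,y],\qquad \mathfrak m=(s,t,x,y).$$

We regard $\mathcal O$ also as the $R$-module $R/(x,y)$.

By introducing new unknowns, we may assume that the given equations in $\xi_1,\dots,\xi_h$ have degree at most two. Write each as $\xi^{\mathsf T}\alpha\,\xi=0$, where $\xi=(1,\xi_1,\dots,\xi_h)^{\mathsf T}$ and $\alpha$ is a matrix over $\kappa[t]$. Coordinates are numbered from $0$.

To these matrices add those of the alternating forms

$$\pi_j\sigma_0-\pi_0\sigma_j,\qquad j=1,\dots,h,\tag{4}$$

in a row $\pi$ and a column $\sigma$. Call the whole list $\alpha_0,\dots,\alpha_d$. We may assume $d\ge1$.

*The module $C$.* Let $V=\mathcal O^{h+1}$ and $C=C_0\oplus\dots\oplus C_d$, where

$$C_j=\bigoplus_{i=0}^{j}x^iy^{j-i}V\quad(j<d),\qquad C_d=V .$$

The variables $x$ and $y$ act by multiplication, with the rule

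$$x^iy^{d-i}\sigma=\alpha_i\sigma\in C_d\qquad(\sigma\in V=C_0),$$

and they kill $C_d$. This makes $C$ an $R$-module that is free of finite rank over $\mathcal O$.

Let $c_*$ be the zeroth unit vector of $C_d$. Define an $R$-linear map $\varepsilon:C\to R/\mathfrak m$ by taking the component in $C_0$ and evaluating its zeroth coordinate at $s=t=0$. Put $C'=\ker\varepsilon$. Note that $c_*\in C'$.

*The module $G$.* Let $G$ be the module of relations among $s,t,x,y$. It is reflexive of rank three, and locally free away from $\mathfrak m$. The Koszul complex on generators $e_s,e_t,e_x,e_y$ gives its resolution

$$0\to\Lambda^4R^4\to\Lambda^3R^4\to\Lambda^2R^4\to G\to0 .$$

Send $e_s\wedge e_t\wedge\eta$ to $\eta$ for each exterior monomial $\eta$ in $e_x,e_y$, and send all other basis monomials to zero. This maps the resolution to the Koszul resolution of $\mathcal O$, and it is bijective on the last terms. Both resolutions are minimal at $\mathfrak m$. We obtain a map $\lambda:G\to\mathcal O$ that induces an isomorphism of one-dimensional spaces

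$$\operatorname{Tor}_2^R(G,R/\mathfrak m)\longrightarrow\operatorname{Tor}_2^R(\mathcal O,R/\mathfrak m).\tag{5}$$

*The state.* Choose generators $c'_1,\dots,c'_a$ of $C'$. Put $F=G\oplus R^a$, and define the surjection

$$F\to C',\qquad(g,r_1,\dots,r_a)\mapsto\lambda(g)c_*+\sum r_ic'_i .$$

Let $E$ be its kernel. A power of $(x,y)$ kills $C'$, so $E$ and $F$ agree at all primes of height one.

From a finite generating set of $E$ select a basis of $F\otimes K$. Use it to identify this space with $K^n$, where $n=a+3$. Write the generators of $E$ as the columns of a matrix $T$. Then $E=R^n+TR^m$. We take the state $(\delta,\delta T)$ of Lemma 5.

For $\kappa=\mathbb Q$ this construction requires only linear algebra, greatest common divisors and syzygies of polynomial matrices. So it is effective.

### 4.3 The condition on the projective dimension

The modules $M$ with $E\subset M\subset F$ correspond to the quotients $N=F/M$ of $C'$. Let $\bar c_*$ be the image of $c_*$ in $N$.

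**Lemma 6.** *We have $\operatorname{pd}M\le1$ if and only if $N$ is projective over $\mathcal O$ and $\bar c_*\notin(s,t)N$.*

*Proof.* For a maximal ideal $\mathfrak n$ of $R$, write $\operatorname{Tor}_i(\cdot)$ for $\operatorname{Tor}_i^R(\cdot,R/\mathfrak n)$. Since $\operatorname{pd}F=2$, there is an exact sequence

$$0\to\operatorname{Tor}_3(N)\to\operatorname{Tor}_2(M)\to\operatorname{Tor}_2(F)\to\operatorname{Tor}_2(N).$$

So $\operatorname{pd}M\le1$ if and only if, for every $\mathfrak n$, we have $\operatorname{Tor}_3(N)=0$ and the last map is injective.

The first condition says that $\operatorname{pd}_RN\le2$. The module $N$ is finite over $\mathcal O$ and is killed by a power of $(x,y)$. Its depths over $R$ and over $\mathcal O$ therefore agree at corresponding maximal ideals. By the Auslander–Buchsbaum formula, the first condition means that $N$ is projective over $\mathcal O$.

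Assume this. For $\mathfrak n\ne\mathfrak m$ we have $\operatorname{Tor}_2(F)=0$, so the second condition concerns only $\mathfrak n=\mathfrak m$. Because $s,t$ act as a regular sequence on $N$, Koszul homology gives a natural identification

$$\operatorname{Tor}_2(N)=\{u\in N/(s,t)N:\ xu=yu=0\}.$$

The same identification holds for $\mathcal O$. The map $G\to N$ is $\lambda$ followed by the map $\mathcal O\to N$ with $1\mapsto\bar c_*$. By (5), a generator of $\operatorname{Tor}_2(F)=\operatorname{Tor}_2(G)$ is sent to the class of $\bar c_*$ in $N/(s,t)N$. This proves the lemma. ∎

### 4.4 The proof of Theorem 2

*A realization gives a solution.* By Lemmas 5 and 6, there is a quotient $N$ of $C'$ that is projective over $\mathcal O$ and has $\bar c_*\notin(s,t)N$. Hence there is an $\mathcal O$-linear map $\gamma:N\to\mathcal O$ with $\gamma(\bar c_*)\notin(s,t)$.

The sequence $s,t$ is regular on $N$, so $\operatorname{Ext}^1_R(R/\mathfrak m,N)=0$. The surjection $C'\to N$ therefore extends to an $R$-linear map $f:C\to N$. Since $f(C')=N$, there is $c\in C$ with $f(c)=0$ and $\varepsilon(c)=1$.

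Let $\sigma$ be the component of $c$ in $C_0$. Let $\pi$ be the row by which $\gamma f$ acts on $C_d$. Neither $\sigma_0$ nor $\pi_0=\gamma(\bar c_*)$ vanishes at $s=t=0$, and

$$\pi\alpha_i\sigma=\gamma f(x^iy^{d-i}c)=0\qquad(i=0,\dots,d).$$

Now set $s=0$. By (4), $\sigma/\sigma_0=\pi^{\mathsf T}/\pi_0$. This vector has entries in $\kappa[t]_{(t)}$, and it solves the system.

*A solution gives a realization.* Clear the denominators of a solution. We get $\sigma\in\kappa[t]^{h+1}$ with $\sigma_0(0)\ne0$ and $\sigma^{\mathsf T}\alpha_i\sigma=0$ for all $i$. Let $\gamma:C\to\mathcal O$ act by $\sigma^{\mathsf T}$ on $C_d$ and by zero on the other summands. Define the $R$-submodule

$$U=\{c\in C:\ \gamma(x^iy^jc)=0\ \text{ for all } i,j\ge0\},$$

and put $N=C/U$.

The module $U$ is the kernel of a map of finite free $\mathcal O$-modules whose matrix has entries in the principal ideal domain $\kappa[t]$. The image of such a map is free. So $N$ is free over $\mathcal O$.

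The vector $\sigma\in C_0$ lies in $U$, and $\varepsilon(\sigma)\ne0$. Hence $U+C'=C$, and $N$ is a quotient of $C'$. Finally, $\gamma$ factors through $N$ and $\gamma(c_*)=\sigma_0\notin(s,t)$, so $\bar c_*\notin(s,t)N$. By Lemmas 6 and 5 the state is reachable.

Moret-Bailly's theorem now gives undecidability for $r=4$. Adding variables does not change whether a given state is reachable, since they can be set to zero in any realization. Theorem 2 is proved.

### 4.5 State-space realizations

**Lemma 7.** *Let $R=R_0[z]$, where $R_0$ is a polynomial ring over a field. Let $\delta$ be monic in $z$ of degree $D\ge1$. If $(\delta,B)$ is reachable, then it has a realization with $P=zI_D-H$ and with $H,S,Q$ over $R_0$.*

*Proof.* Take any realization and put $Y=\operatorname{coker}P$. This module is killed by $\delta$, so it is finite over $R_0$. It has projective dimension one over $R$, so it is a maximal Cohen–Macaulay module over $R_0$. Hence it is projective over $R_0$, and free by the Quillen–Suslin theorem.

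Let $H$ be the matrix of multiplication by $z$ on $Y$. Then $Y\cong\operatorname{coker}(zI-H)$. Both $\det(zI-H)$ and $\delta$ are monic generators of the Fitting ideal of $Y$, so they are equal.

Lemma 1 gives a realization with $P=zI-H$. Division with remainder by $zI-H$ removes $z$ from $S$ and $Q$, at the cost of changing $W$. ∎

To prove Corollary 3, take a state from 4.2 with $\kappa=\mathbb Q$. Its $\delta$ is not constant, since $E\ne F$. After a linear change of variables and a scaling, $\delta$ is monic in the last variable $z$, of some degree $D$.

Subtract from $T$ its polynomial part in $z$. This changes neither $E$, nor the least common denominator of the minors, nor reachability. The McMillan degree of the resulting strictly proper matrix is $D$.

If the state is reachable, Lemma 7 gives a state-space realization of order $D$. Conversely, in any state-space realization of order $D$ the monic polynomial $\det(zI-H)$ is a multiple of $\delta$, by Sylvester's identity. It therefore equals $\delta$, and the state is reachable. Corollary 3 now follows from Theorem 2.

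## 5 Examples

### 5.1 An unavoidable extra factor

Consider the state (3) over $\kappa[x,y,z,w]$. By Lemma 4 it is not reachable. More precisely, for $g\ne0$,

$$(g\delta,gB)\ \text{is reachable}\iff g\in(x,y,z,w).$$

For necessity, localize at the origin. If $g$ were a unit there, Lemma 4 would be contradicted.

For sufficiency, write $g=-yg_1+wg_2+zg_3-xg_4$ and take

$$A=\left(\begin{array}{cccc|cc}
w&y&0&0&1&0\\
-x&-z&w&y&0&0\\
0&0&-x&-z&0&1\\
g_1&g_2&g_3&g_4&0&0\\ \hline
0&-x&0&-w&0&0\\
z&0&y&0&0&0
\end{array}\right).$$

Expansion along the fourth row gives $\det P=g\delta$. The matrix

$$L=\frac1\delta\begin{pmatrix}x^2&xw&w^2&0\\ z^2&zy&y^2&0\end{pmatrix}$$

satisfies $LP=-S$ and $LQ=T$. So $A$ realizes $(g\delta,gB)$.

After the substitution $w=1$ we may take $g=1$. The state then becomes reachable, as Theorem 1 predicts for three variables.

### 5.2 The depth in three variables

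Over $\kappa[x,y,z]$, let $u_j$ be the determinant of the tridiagonal matrix of order $j$ with $y$ on the diagonal, $x$ above it and $z$ below it. Take this matrix of order $k+2$, and use its interior $k\times k$ block as $P$. The resulting state is

$$\delta=u_k,\qquad B=\begin{pmatrix}u_{k+1}&(-1)^kx^{k+1}\\ (-1)^kz^{k+1}&u_{k+1}\end{pmatrix}.$$

Since $u_k\equiv y^k\pmod{xz}$, the ideal $J$ has grade three. By Lemma 2(iii), all realizations have isomorphic modules $\operatorname{coker}P$. For the tridiagonal realization this module needs $k$ generators, because all entries of $P$ vanish at the origin. So every realization of this $2\times2$ state has depth at least $k=\deg\delta$.

Over an infinite field this is the worst case. By Theorem 1, a linear change of variables and Lemma 7, every admissible state with nonconstant $\delta$ has a realization of depth $\deg\delta$. In two variables, by contrast, the module $F$ of 3.2 is free, and depth $n$ always suffices.

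### 5.3 A ring of algebraic numbers

Over $\mathbb Z[\sqrt5]$, the state with $\delta=2$ and $B=(1+\sqrt5)I_2$ is admissible, since $\det B=2(3+\sqrt5)$. The elements $2$ and $1+\sqrt5$ minimally generate the maximal ideal of the local ring above $2$.

If the state were reachable, the argument of 3.4 with $b=c=0$ would make $1+\sqrt5$ divisible by $2$ in that local ring, which is false. So the state is not reachable. It becomes reachable over the Dedekind domain $\mathbb Z[(1+\sqrt5)/2]$.

## 6 Conclusion

Among Noetherian domains, Sylvester's divisibility conditions describe all states of fraction-free elimination exactly for the regular rings of dimension at most three whose projective modules with trivial determinant are stably free. Over any other Noetherian domain, some identity $ad-bc=ef$ with $f\ne0$ is not the Desnanot–Jacobi identity of any matrix with $f$ as its central minor.

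For polynomials with rational coefficients the change is abrupt. In three variables reachability is a finite list of divisibility tests, and in four it is undecidable. Our undecidability proof uses states of unbounded size. We do not know whether reachability of $2\times2$ states in four variables is decidable.
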